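\documentclass[10pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\PP}{\mathcal{P}_2(\R^d)}
\newcommand{\Tb}{\overline{\mathcal{T}}_2}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}

\title{On displacement convexity for the quadratic barycentric transport cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove McCann's displacement convexity theorem for the quadratic barycentric transport cost. The geodesics along which it holds come from an extension of the moment measure problem to pairs of measures, which we show to be solvable exactly for non-degenerate irreducible pairs in convex order.
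\end{abstract}
\maketitle

\section{Introduction}
Write $\PP$ for the set of probability measures on $\R^d$ with a finite second moment, and $\leq_c$ for the convex order. The quadratic barycentric cost of \cite{GRST17},
\[
\Tb(\nu|\mu)=\inf_{X\sim\mu,\,Y\sim\nu}\E\big\|\E[Y|X]-X\big\|^2,\qquad \mu,\nu\in\PP,
\]
charges only the conditional mean of the displacement, and vanishes exactly when $\mu\leq_c\nu$. Call \emph{geodesic} from $\mu$ to $\nu$ a $W_2$-continuous path $(\mu_t)_{t\in[0,1]}$ with these endpoints such that
\[
\Tb(\mu_t|\mu_s)=(t-s)^2\,\Tb(\nu|\mu),\qquad 0\leq s\leq t\leq 1.
\]
Gozlan, Le Gouic and Samson \cite[Theorem 9]{GLS} discovered that geodesics always exist. They obtain them as the marginals of the processes
\begin{equation}\label{eq:GLS}
X_t=(1-t)\big(X_0-\nabla\varphi(X_0)\big)+M_t,
\end{equation}
where $X_0\sim\mu$, the map $\nabla\varphi$ sends $\mu$ to its $W_2$-projection $\bar\mu$ on $\{\eta:\eta\leq_c\nu\}$, and $M$ is any martingale with $M_0=\nabla\varphi(X_0)$ and $M_1\sim\nu$.

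Geodesics of $W_2$ owe much of their usefulness to McCann's theorem \cite{McC97}, which says that the entropy and many other energies are convex along them. We ask whether this theorem survives for $\Tb$. Can the martingale in \eqref{eq:GLS} be chosen so that these energies are convex? The two obvious candidates fail already for Gaussian measures (see Section \ref{sec:gauss}). Along the Brownian geodesics of \cite{GLS}, a convex potential energy can be strictly concave, and for $d\geq2$ McCann's interpolation need not be a geodesic of $\Tb$.

The answer is nevertheless positive, and a single geodesic serves all the energies. Our main result, Theorem \ref{thm:main}, gives for arbitrary $\mu,\nu\in\PP$ a coupling $(X,Y)$ such that
\begin{equation}\label{eq:line}
\mu_t=\Law\big((1-t)X+tY\big),\qquad t\in[0,1],
\end{equation}
is a geodesic of $\Tb$ and satisfies
\begin{equation}\label{eq:conv}
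F(\mu_t)\leq(1-t)F(\mu)+tF(\nu)-\frac\lambda2\,t(1-t)\,W_2^2(\mu,\nu),\qquad t\in[0,1].
\end{equation}
Here $\lambda\geq0$, and $F$ is any lower semicontinuous functional that is $\lambda$-convex along generalized geodesics in the sense of \cite{AGS}. This covers McCann's internal, potential and interaction energies. Since $W_2^2\geq\Tb$, the nonnegative curvature bounds of Lott--Villani \cite{LV} and Sturm \cite{Stu} for weighted Euclidean spaces carry over to the barycentric geometry. The result is sharp: McCann's condition remains necessary, and negative curvature bounds do not carry over.

The construction rests on the equation
\begin{equation}\label{eq:mm}
\nabla\sigma=(\nabla u-\nabla v)\,\sigma,\qquad \nabla u_\#\sigma=\mu,\qquad \nabla v_\#\sigma=\nu,
\end{equation}
whose unknowns are a probability density $\sigma$ and two convex functions $u,v$. In other words, $\mu$ and $\nu$ should be the images of $e^{u-v}$ under $\nabla u$ and $\nabla v$. For $\mu=\delta_0$ this is the moment measure problem, solved by Cordero-Erausquin and Klartag \cite{CEK}. Theorem \ref{thm:main} uses a penalized form of \eqref{eq:mm}, which always has a solution. Our second result, Theorem \ref{thm:moment}, says that \eqref{eq:mm} itself is solvable if and only if $\mu\leq_c\nu$, the pair is irreducible in the sense of martingale transport, and $\nu$ is not carried by a hyperplane. The geodesic can then be taken to be $((1-t)\nabla u+t\nabla v)_\#\sigma$, and $t\mapsto F(\mu_t)$ is a convex function. For general pairs we prove only the inequality \eqref{eq:conv} between the endpoints, which is the form of geodesic convexity used in \cite{AGS,LV}.

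Several earlier ideas enter the proofs. Santambrogio \cite{San} solved the moment measure problem by minimizing an entropy plus a maximal correlation, and we follow him with a difference of maximal correlations. Such differences were related to the convex order by Carlier \cite{Car} and by Wiesel and Zhang \cite{WZ}, and to $\Tb$ by Gallou\"et, Natale and Todeschi \cite{GNT}. Our integration by parts is a variant of the one behind Fathi's Stein kernel \cite{Fat}. The closest relative of Theorem \ref{thm:moment} is the theorem of Backhoff-Veraguas, Beiglb\"ock, Schachermayer and Tschiderer \cite{BBST} that irreducibility characterizes the existence of a Bass martingale. Entropy convexity inequalities involving weak transport costs were obtained on graphs in \cite{GRST14}, for other costs and other paths. We know of no earlier version of McCann's theorem for $\Tb$.

Here is the plan. Section \ref{sec:prelim} gathers the known facts that we need. Section \ref{sec:base} solves the penalized equation, and Section \ref{sec:main} proves the main theorem and its sharpness. Section \ref{sec:moment} deals with \eqref{eq:mm}. Section \ref{sec:appl} gives three applications: a multivariate form of the maximality of comonotone sums, a uniqueness result for minimizers over $\{\eta:\mu\leq_c\eta\}$, and an HWI inequality. Section \ref{sec:gauss} is devoted to Gaussian measures.

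\section{Barycentric cost, maximal correlations and comonotone couplings}\label{sec:prelim}
We set $\Wb(\mu,\nu)=\Tb^{1/2}(\nu|\mu)$ and $\|Z\|_2=(\E\|Z\|^2)^{1/2}$, and we write $\|\sigma\|_2$ for $\|P\|_2$ when $P\sim\sigma$. An absolutely continuous measure is identified with its density. The entropy of $\sigma\in\PP$ is $H(\sigma)=\int\sigma\log\sigma$, or $+\infty$ if $\sigma$ has no density. The set of martingale kernels sending $\mu$ to $\nu$ is denoted by $\mathcal M(\mu,\nu)$. By Strassen's theorem \cite{Str}, it is non-empty exactly when $\mu\leq_c\nu$.

\subsection*{Optimal barycentric couplings}
We use the following results of Gozlan and Juillet \cite[Proposition 1.1, Theorems 1.2 and 2.1]{GJ}. The projection $\bar\mu$ exists, is unique, and satisfies $\Wb(\mu,\nu)=W_2(\mu,\bar\mu)$. It equals $\nabla\varphi_\#\mu$ for a convex function $\varphi$ with $1$-Lipschitz gradient. Optimal couplings $(X,Y)$ for $\Tb(\nu|\mu)$ exist, and they all satisfy $\E[Y|X]=\nabla\varphi(X)$. Finally, $\bar\mu=\nu$ whenever $\nu$ is the image of $\mu$ under a $1$-Lipschitz gradient of a convex function.

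\subsection*{Maximal correlations}
For $\sigma,\mu\in\PP$, let
\[
C(\sigma,\mu)=\max_{P\sim\sigma,\,X\sim\mu}\E[P\cdot X].
\]
This quantity is positively homogeneous under dilations of either argument. Gluing couplings gives
\begin{equation}\label{eq:subadd}
C\big(\sigma,\Law(Z+Z')\big)\leq C\big(\sigma,\Law(Z)\big)+C\big(\sigma,\Law(Z')\big).
\end{equation}
The next formula is a homogeneous version of the barycentric formulation in \cite[Section 3]{GNT}. We give a direct proof.

\begin{lemma}\label{lem:corr}
For all $\mu,\nu\in\PP$,
\[
\Wb(\mu,\nu)=\max_{\|\sigma\|_2\leq1}\big\{C(\sigma,\mu)-C(\sigma,\nu)\big\}.
\]
\end{lemma}
In particular, $\Wb$ satisfies the triangle inequality. As $\Wb\leq W_2$, it is $W_2$-continuous in both arguments.

\begin{proof}
Let $(X,Y)$ be optimal for $\Tb(\nu|\mu)$. Given $\sigma$, take $P\sim\sigma$ with $\E[P\cdot X]=C(\sigma,\mu)$, conditionally independent of $Y$ given $X$. Then
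\[
C(\sigma,\mu)-C(\sigma,\nu)\leq\E[P\cdot(X-Y)]=\E\big[P\cdot(X-\E[Y|X])\big]\leq\|\sigma\|_2\,\Wb(\mu,\nu).
\]
Conversely, let $P=X-\E[Y|X]$ and $\sigma=\Law(P)$. The conditional mean is an affine function of the coupling, so first order optimality gives $\E[P\cdot Y']\leq\E[P\cdot Y]$ for every coupling $(X,Y')$ of $\mu$ and $\nu$. By gluing, $C(\sigma,\nu)=\E[P\cdot Y]$. Hence $C(\sigma,\mu)-C(\sigma,\nu)\geq\E[P\cdot(X-Y)]=\|P\|_2^2$. Since $\|P\|_2=\Wb(\mu,\nu)$, it remains to normalize $P$ when it is not zero.
\end{proof}

\subsection*{Comonotone couplings}
Let $\sigma$ be a probability density, with no moment assumption. By McCann's form of Brenier's theorem \cite{McC95}, there is a $\sigma$-a.e.\ unique map $T^\sigma_\mu$ that sends $\sigma$ to $\mu$ and is the gradient of a lower semicontinuous convex function. It induces the only coupling of $\sigma$ and $\mu$ with cyclically monotone support. Cyclical monotonicity passes to weak limits, which gives the following stability property.
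\begin{itemize}
\item[(S)] Suppose that $(P_k,X_k)\to(P,X)$ in law and that each $\Law(P_k,X_k)$ has cyclically monotone support. If $P$ has a density $\sigma$ and $X\sim\mu$, then $X=T_\mu^\sigma(P)$ almost surely.
\end{itemize}

Following \cite{EGH}, we say that random vectors $Y_1\sim\nu_1,\dots,Y_n\sim\nu_n$ are \emph{comonotone} if their joint law is that of $(T^\sigma_{\nu_1}(P),\dots,T^\sigma_{\nu_n}(P))$ with $P\sim\sigma$, for some density $\sigma$ called the base. They are \emph{asymptotically comonotone} if their joint law is a weak limit of such laws with the same marginals. (A closure in law is also taken in \cite{CDG}.) We will use repeatedly that the couplings of given elements of $\PP$ form a weakly compact set, on which weak convergence and $W_2$-convergence agree.

For $\lambda\geq0$, let $\mathcal F_\lambda$ be the set of $W_2$-lower semicontinuous functionals $F:\PP\to\R\cup\{+\infty\}$ such that \eqref{eq:conv} holds along the path \eqref{eq:line} whenever $(X,Y)$ is comonotone with base in $\PP$. These paths are generalized geodesics, and every lower semicontinuous functional that is $\lambda$-convex along generalized geodesics in the sense of \cite[Section 9.2]{AGS} belongs to $\mathcal F_\lambda$. By \cite[Section 9.3]{AGS}, we have the following examples, as well as their sums.
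\begin{itemize}
\item If $V:\R^d\to\R$ and $V-\frac\lambda2\|\cdot\|^2$ is convex, then $\eta\mapsto\int V\,\ud\eta$ is in $\mathcal F_\lambda$.
\item If $W:\R^d\to\R$ is convex, then $\eta\mapsto\iint W(x-y)\,\ud\eta(x)\ud\eta(y)$ is in $\mathcal F_0$.
\item Let $U:[0,\infty)\to\R$ be convex and superlinear, with $U(0)=0$ and $U(r)\geq-cr^\alpha$ for some $c>0$ and $\alpha\in(\frac d{d+2},1)$. The \emph{internal energy} $\mathcal U(\eta)=\int U(\eta(x))\,\ud x$, set to $+\infty$ when $\eta$ has no density, is in $\mathcal F_0$ if $r\mapsto r^dU(r^{-d})$ is convex. This is McCann's condition, and it holds for $H$.
\end{itemize}

\begin{lemma}\label{lem:closure}
If $F\in\mathcal F_\lambda$, then \eqref{eq:conv} holds along the path \eqref{eq:line} for every asymptotically comonotone coupling $(X,Y)$ of $\mu,\nu\in\PP$.
\end{lemma}
\begin{proof}
The right-hand side of \eqref{eq:conv} depends only on the marginals, so the couplings that satisfy \eqref{eq:conv} form a closed set. It thus suffices to treat a comonotone pair with an arbitrary base $\sigma$. By (S), this pair is the limit in law of the comonotone pairs whose bases are the normalized restrictions of $\sigma$ to large balls.
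\end{proof}

\section{Entropic penalization and choice of the base}\label{sec:base}
In this section we look for a base for which the comonotone interpolation is almost a geodesic.

\subsection{Integration by parts and convex order}
Let $\mathcal C$ be the set of convex $C^2$ functions on $\R^d$ with bounded first and second derivatives. Lipschitz convex functions determine the convex order, and so does $\mathcal C$, by mollification.

The Moreau envelopes $u_k=\inf_y\{u(y)+\frac k2\|\cdot-y\|^2\}$ of a proper lower semicontinuous convex function $u$ are convex, have Lipschitz gradients and increase to $u$. Wherever $u$ is differentiable, hence almost everywhere on $\Dom(u)$, one has $\nabla u_k\to\nabla u$ and $\|\nabla u_k\|\leq\|\nabla u\|$.

\begin{lemma}\label{lem:ibp}
Let $u$ be a proper lower semicontinuous convex function, and let $\zeta\in W^{1,1}(\R^d)$ be nonnegative and vanish almost everywhere outside $\Dom(u)$. Then, for every $\chi\in\mathcal C$,
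\[
\int_{\Dom(u)}\nabla\chi(\nabla u)\cdot\nabla\zeta\,\ud p\leq0.
\]
\end{lemma}
\begin{proof}
The field $\nabla\chi(\nabla u_k)$ is bounded and Lipschitz. Its divergence is $\mathrm{Tr}\big(\nabla^2\chi(\nabla u_k)\nabla^2u_k\big)$, which is nonnegative because both matrices are positive semidefinite. Hence $\int\nabla\chi(\nabla u_k)\cdot\nabla\zeta\,\ud p\leq0$. Since $\nabla\zeta=0$ almost everywhere on $\{\zeta=0\}$, dominated convergence gives the result.
\end{proof}

\begin{lemma}\label{lem:peacock}
Let $\sigma\in W^{1,1}(\R^d)$ be a probability density and $\mu\in\PP$. Suppose that $\varepsilon\nabla\sigma=(T^\sigma_\mu-S)\sigma$ for some $\varepsilon>0$ and some field $S\in L^2(\sigma)$. Then $t\mapsto((1-t)T^\sigma_\mu+tS)_\#\sigma$ is nondecreasing for $\leq_c$ on $[0,1]$.
\end{lemma}
\begin{proof}
For $\chi\in\mathcal C$, the function $t\mapsto\int\chi((1-t)T^\sigma_\mu+tS)\,\ud\sigma$ is convex. Its derivative at $0$ equals
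\[
\int\nabla\chi(T^\sigma_\mu)\cdot(S-T^\sigma_\mu)\,\ud\sigma=-\varepsilon\int\nabla\chi(T^\sigma_\mu)\cdot\nabla\sigma\,\ud p,
\]
which is nonnegative by Lemma \ref{lem:ibp}. The function is therefore nondecreasing.
\end{proof}

\subsection{The penalized equation}
With Section \ref{sec:appl} in mind, we allow several targets. Fix $\mu,\nu_1,\dots,\nu_n\in\PP$ and set
\begin{equation}\label{eq:D}
\Delta(\sigma)=\sum_{i=1}^nC(\sigma,\nu_i)-C(\sigma,\mu),\qquad D=\sup_{\|\sigma\|_2\leq1}\{-\Delta(\sigma)\}\in[0,\infty).
\end{equation}
By homogeneity, $\Delta(\sigma)\geq-D\|\sigma\|_2$. When $n=1$, Lemma \ref{lem:corr} gives $D=\Wb(\mu,\nu_1)$.

\begin{proposition}\label{prop:base}
For every $\varepsilon>0$, there is a density $\sigma\in\PP\cap W^{1,1}(\R^d)$ such that
\begin{equation}\label{eq:EL}
\varepsilon\nabla\sigma=\Big(T^\sigma_\mu-\sum_iT^\sigma_{\nu_i}-\id\Big)\sigma
\qquad\text{and}\qquad
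\|\sigma\|_2^2+\Delta(\sigma)=\varepsilon d.
\end{equation}
If $P\sim\sigma$, $X=T^\sigma_\mu(P)$ and $Y=\sum_iT^\sigma_{\nu_i}(P)$, then
\begin{equation}\label{eq:almost}
\Wb\big(\mu,\Law((1-t)X+tY)\big)\leq t\big(D+\sqrt{\varepsilon d}\,\big),\qquad t\in[0,1].
\end{equation}
\end{proposition}

\begin{proof}
We minimize over $\PP$ the functional
\[
\mathcal E(\sigma)=\varepsilon H(\sigma)+\tfrac12\|\sigma\|_2^2+\Delta(\sigma).
\]
For every $a>0$, the quantity $H(\sigma)+a\|\sigma\|_2^2$ is a relative entropy with respect to a Gaussian measure, up to an additive constant. It is thus bounded below and weakly lower semicontinuous. In particular $\mathcal E(\sigma)\geq\frac14\|\sigma\|_2^2-D\|\sigma\|_2-c$. So there is a minimizing sequence with bounded second moments that converges weakly, and hence in $W_1$, to some $\sigma\in\PP$.

The term $C(\cdot,\mu)$ converges along this sequence. Indeed, $C(\cdot,\mu')$ is $W_1$-Lipschitz when $\mu'$ has compact support, and $|C(\tau,\mu)-C(\tau,\mu')|\leq\|\tau\|_2W_2(\mu,\mu')$ for all $\tau$. The same applies to each $\nu_i$. Thus $\sigma$ is a minimizer, and it has a density since $H(\sigma)<\infty$.

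Let $\xi$ be a smooth vector field with bounded derivative, and let $\sigma_s=(\id+s\xi)_\#\sigma$ for small $|s|$. We claim that
\begin{equation}\label{eq:derC}
\frac{\ud}{\ud s}\Big|_{s=0}C(\sigma_s,\mu)=\int\xi\cdot T^\sigma_\mu\,\ud\sigma.
\end{equation}
Take $P\sim\sigma$ and $X_s\sim\mu$ such that $(P+s\xi(P),X_s)$ achieves $C(\sigma_s,\mu)$. Then
\[
s\,\E[\xi(P)\cdot T^\sigma_\mu(P)]\leq C(\sigma_s,\mu)-C(\sigma,\mu)\leq s\,\E[\xi(P)\cdot X_s].
\]
It follows that $\E[P\cdot X_s]\to C(\sigma,\mu)$ as $s\to0$. The optimal coupling of $\sigma$ and $\mu$ is unique, so the law of $(P,X_s)$ converges in $W_2$ to that of $(P,T^\sigma_\mu(P))$. This proves \eqref{eq:derC}, and the same formula holds for each $\nu_i$.

Since $H(\sigma_s)=H(\sigma)-\int\log\det(I_d+s\nabla\xi)\,\ud\sigma$, the minimality of $\sigma$ yields
\[
\varepsilon\int\dv\xi\,\ud\sigma=\int\xi\cdot\Big(\id+\sum_iT^\sigma_{\nu_i}-T^\sigma_\mu\Big)\,\ud\sigma.
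\]
Compactly supported fields give the first identity of \eqref{eq:EL} in the sense of distributions. Its right-hand side is integrable, so $\sigma\in W^{1,1}(\R^d)$. The field $\xi=\id$ gives the second identity.

The second identity implies $\|P\|_2^2\leq D\|P\|_2+\varepsilon d$, hence $\|P\|_2\leq D+\sqrt{\varepsilon d}$. The first one and Lemma \ref{lem:peacock} imply
\[
\mu\leq_c\Law\big((1-t)X+tY+tP\big).
\]
This last measure is within $W_2$-distance $t\|P\|_2$ of $\Law((1-t)X+tY)$, so \eqref{eq:almost} follows from the triangle inequality.
\end{proof}

\section{McCann type theorem for \texorpdfstring{$\Tb$}{T2}}\label{sec:main}

\begin{theorem}\label{thm:main}
Any $\mu,\nu\in\PP$ admit an asymptotically comonotone coupling $(X,Y)$ for which the path $\mu_t=\Law((1-t)X+tY)$ has the following properties.
\begin{enumerate}
\item For all $0\leq s\leq t\leq1$, one has $\Tb(\mu_t|\mu_s)=(t-s)^2\,\Tb(\nu|\mu)$. In particular, if $\mu\leq_c\nu$, the path is nondecreasing for the convex order.
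\item For all $\lambda\geq0$, $F\in\mathcal F_\lambda$ and $t\in[0,1]$,
\[
F(\mu_t)\leq(1-t)F(\mu)+tF(\nu)-\frac\lambda2\,t(1-t)\,W_2^2(\mu,\nu).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:base}, with $n=1$ and $\nu_1=\nu$, gives a comonotone coupling of $\mu$ and $\nu$ for each $\varepsilon>0$. Let $(X,Y)$ be a limit in law of these couplings along a sequence $\varepsilon\to0$. Item (ii) follows from Lemma \ref{lem:closure}.

Passing to the limit in \eqref{eq:almost} gives $\Wb(\mu,\mu_t)\leq tD$ for all $t$, where $D=\Wb(\mu,\nu)$. Fix $\tau$ with $\|\tau\|_2\leq1$. By \eqref{eq:subadd} and homogeneity, $c(t)=C(\tau,\mu_t)$ is a convex function of $t$. For $s<t$, Lemma \ref{lem:corr} therefore gives
\[
c(s)-c(t)\leq\frac{t-s}t\big(c(0)-c(t)\big)\leq\frac{t-s}{t}\,\Wb(\mu,\mu_t)\leq(t-s)D.
\]
Maximizing over $\tau$, we get $\Wb(\mu_s,\mu_t)\leq(t-s)D$. Equality must hold, because
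\[
D\leq\Wb(\mu,\mu_s)+\Wb(\mu_s,\mu_t)+\Wb(\mu_t,\nu)\leq sD+(t-s)D+(1-t)D=D.\qedhere
\]
\end{proof}

No martingale is visible in this construction. The next lemma shows that it still amounts to a choice of $M$ in \eqref{eq:GLS}, provided that $M$ is allowed to jump. The proof is an analysis of equality cases, in the spirit of \cite[Remark 10]{GLS}.

\begin{lemma}\label{lem:all}
Every geodesic from $\mu$ to $\nu$ is the flow of marginals of a process of the form \eqref{eq:GLS}, on some filtered probability space. In particular, if $\nu$ is the image of $\mu$ under $x\mapsto ax+b$ with $0<a\leq1$ and $b\in\R^d$, then McCann's interpolation is the only geodesic.
\end{lemma}
\begin{proof}
Let $D=\Wb(\mu,\nu)$ and $t_i=i2^{-k}$ for $0\leq i\leq2^k$. Glue optimal couplings for $\Tb(\mu_{t_{i+1}}|\mu_{t_i})$ into a Markov chain $(X_{t_i})$, and put $B_i=\E[X_{t_{i+1}}-X_{t_i}|X_{t_i}]$. Then
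\[
D\leq\big\|\E[X_1-X_0|X_0]\big\|_2=\Big\|\sum_i\E[B_i|X_0]\Big\|_2\leq\sum_i\big\|\E[B_i|X_0]\big\|_2\leq\sum_i\|B_i\|_2=D.
\]
So $(X_0,X_1)$ is optimal, and the equality cases give $B_i=2^{-k}(\nabla\varphi(X_0)-X_0)$. This means that the variables $M_{t_i}$ defined by \eqref{eq:GLS} form a martingale in the filtration of the chain.

Let $k\to\infty$ along a diagonal subsequence. All the variables are bounded in $L^2$, so we obtain $X_0$ and a martingale $M$ indexed by the dyadic times, such that \eqref{eq:GLS} has law $\mu_t$ at these times. With $P=X_0-\nabla\varphi(X_0)$, we have
\[
\|M_t\|_2^2=\|\mu_t\|_2^2-2(1-t)\E[P\cdot M_0]-(1-t)^2\|P\|_2^2,
\]
which is uniformly continuous in $t$. Since martingale increments are orthogonal, $M$ extends to $[0,1]$ by continuity in $L^2$. In the particular case, $\bar\mu=\nu$. Then $M_0$ and $M_1$ have the same law, so $M$ is constant in time.
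\end{proof}

For $\lambda\in\R$, say that $F$ is \emph{$\lambda$-convex for $\Tb$} if any $\mu,\nu\in\PP$ are joined by a geodesic that satisfies \eqref{eq:conv} with $\Tb(\nu|\mu)$ in place of $W_2^2(\mu,\nu)$. For a continuous function $V\geq-c(1+\|\cdot\|^2)$, let $H_V(\eta)=H(\eta)+\int V\,\ud\eta$ be the entropy relative to $e^{-V}\ud x$.

\begin{corollary}\label{cor:sharp}\
\begin{enumerate}
\item An internal energy is $0$-convex for $\Tb$ if and only if it satisfies McCann's condition.
\item For $\lambda\geq0$, the entropy $H_V$ is $\lambda$-convex for $\Tb$ if and only if $V-\frac\lambda2\|\cdot\|^2$ is convex.
\item There are smooth functions $V$ on $\R^2$, with $\sup\|\nabla^2V\|$ arbitrarily small, such that $H_V$ is not $\lambda$-convex for $\Tb$ for any $\lambda\in\R$.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency in (i) and (ii) follows from Theorem \ref{thm:main}. For necessity we use the uniqueness in Lemma \ref{lem:all}. In (i), take the uniform measures on $[0,r_0]^d$ and $[0,r_1]^d$ with $r_1<r_0$. The energy at time $t$ is then $r^dU(r^{-d})$ with $r=(1-t)r_0+tr_1$. In (ii), take the uniform measures on two balls of the same radius. The terms in $H$ cancel, and we let the radius tend to $0$.

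For (iii), let $V(x)=-\kappa x_2\sqrt{1+\|x\|^2}$ with $\kappa>0$, so that $\|\nabla^2V\|\leq3\kappa$. For $R\geq1$, let $\alpha_R$ be uniform on $[-R,R]$, and let $\omega_c$ be uniform on the interval of center $c$ and length $1/R$. Put $\mu=\alpha_{R/2}\otimes\omega_{-1}$ and $\nu=\alpha_R\otimes\omega_1$. The means differ by $(0,2)$, and the corresponding translate of $\mu$ is dominated by $\nu$ in the convex order. Hence $\Tb(\nu|\mu)=4$.

By Jensen's inequality, the cost $\Tb$ between two measures on $\R^2$ is at least the sum of the costs between their marginals. So, along any geodesic from $\mu$ to $\nu$, the second marginals form a geodesic from $\omega_{-1}$ to $\omega_1$, and the first marginals are nondecreasing for $\leq_c$. By Lemma \ref{lem:all}, $\mu_{1/2}$ is then carried by $[-R,R]\times[-\frac1{2R},\frac1{2R}]$. This rectangle has area $2$ and $|V|\leq\kappa$ on it, so $H_V(\mu_{1/2})\geq-\log2-\kappa$. On the other hand,
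\[
H_V(\mu)+H_V(\nu)=\frac{\kappa R}4-\frac{\kappa R}2+O(1)\longrightarrow-\infty\qquad\text{as }R\to\infty.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:closure}
The word ``asymptotically'' cannot be removed from Theorem \ref{thm:main}. Let $\mu$ be uniform on $[-1,1]\times[0,1]$, and let $\nu=S_\#\mu$ with $S(x)=(x_1+x_2\,\mathrm{sign}(x_1),x_2)$. Conditioning on $x_2$ shows that $\mu\leq_c\nu$. Suppose that a comonotone pair $(X,Y)=(\nabla u(P),\nabla v(P))$ with base $\sigma$ gives a geodesic. Then $\mu\leq_c\mu_{1/2}$, and testing with $x_2^2$ forces $X_2=Y_2$.

At points of differentiability, $(p'-p)\cdot(\nabla u(p')-\nabla u(p))>0$ unless the two gradients coincide. Hence, for a given value of $X_2=Y_2$, a strictly larger $X_1$ means a strictly larger $P_1$, and thus a $Y_1$ at least as large. The conditional couplings are monotone, so $Y=S(X)$. Therefore $\nabla v=(\partial_1u+\partial_2u,\partial_2u)$ holds $\sigma$-a.e.\ on $\{\partial_1u>0\}$. The symmetry of the Alexandrov Hessians gives $\partial_{22}u=0$, hence $\det\nabla^2u=0$, $\sigma$-a.e.\ on this set. This contradicts the Monge--Amp\`ere equation $\sigma=\mu(\nabla u)\det\nabla^2u$, which holds $\sigma$-a.e.\ by \cite{McC97}.
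\end{remark}

\section{Moment measures for pairs in convex order}\label{sec:moment}
We now ask when the penalization can be dropped. Say that a probability density $\sigma$ \emph{links} $\mu$ to $\nu$ if
\[
\sigma\in W^{1,1}(\R^d)\qquad\text{and}\qquad\nabla\sigma=(T^\sigma_\mu-T^\sigma_\nu)\,\sigma.
\]
Write $T^\sigma_\mu=\nabla u$ and $T^\sigma_\nu=\nabla v$, and let $\Omega$ be the interior of $\Dom(u)\cap\Dom(v)$. This convex set carries $\sigma$, and $\sigma e^{v-u}$ has zero gradient on it. So $\sigma=e^{u-v}\mathbf 1_\Omega$, after adding a constant to $u$.

Let $K(\eta)$ denote the closed convex hull of the support of $\eta$. A pair $\mu\leq_c\nu$ is \emph{irreducible} if some $q\in\mathcal M(\mu,\nu)$ satisfies $K(q_x)=K(\nu)$ for $\mu$-almost every $x$. This means that the paving of De March and Touzi \cite{DMT} has a single cell; see \cite[Appendix D]{BBST} for other descriptions of irreducibility.

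\begin{theorem}\label{thm:moment}
For $\mu,\nu\in\PP$, the following are equivalent.
\begin{enumerate}
\item Some probability density $\sigma$ links $\mu$ to $\nu$.
\item One has $\mu\leq_c\nu$, the pair is irreducible, and $\nu$ is not carried by an affine hyperplane.
\end{enumerate}
In this case, $\mu_t=((1-t)T^\sigma_\mu+tT^\sigma_\nu)_\#\sigma$ is a geodesic, and $t\mapsto F(\mu_t)$ is convex on $[0,1]$ for every $F\in\mathcal F_0$.
\end{theorem}

The pair $(\delta_0,\nu)$ is irreducible for every centered $\nu$. Theorem \ref{thm:moment} thus contains the existence part of the moment measure theorem of \cite{CEK}, for measures with a finite second moment. We do not address the uniqueness of $\sigma$ up to translation.

\begin{proof}[Proof of (ii)$\Rightarrow$(i)]
Let $\sigma_\varepsilon$ and $(P_\varepsilon,X_\varepsilon,Y_\varepsilon)$ be given by Proposition \ref{prop:base} with $n=1$ and $\nu_1=\nu$. Put $Q_\varepsilon=P_\varepsilon/\varepsilon$ and $\tau_\varepsilon=\Law(Q_\varepsilon)$. Here $D=0$, so $\Delta\geq0$, and the second identity of \eqref{eq:EL} gives
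\begin{equation}\label{eq:bounds}
\|P_\varepsilon\|_2^2\leq\varepsilon d,\qquad C(\tau_\varepsilon,\nu)-C(\tau_\varepsilon,\mu)\leq d.
\end{equation}
The first identity says that, for every smooth compactly supported field $\xi$,
\begin{equation}\label{eq:weak}
\E[\dv\xi(Q_\varepsilon)]=\E\big[\xi(Q_\varepsilon)\cdot(Y_\varepsilon-X_\varepsilon+P_\varepsilon)\big].
\end{equation}

We show that the family $(Q_\varepsilon)$ is tight up to translations. Drop the index $\varepsilon$ for a moment. Let $q$ be a kernel as in the definition of irreducibility, and let $Z$ have conditional law $q_X$ given $Q$. Then $Z\sim\nu$ and $\E[Q\cdot Z]=\E[Q\cdot X]=C(\tau,\mu)$. Take an independent copy $(Q',X',Z')$ of $(Q,X,Z)$. Define $(\hat Z,\hat Z')=(Z',Z)$ on the event $\{(Q-Q')\cdot(Z'-Z)>0\}$, and $(\hat Z,\hat Z')=(Z,Z')$ elsewhere.

By symmetry, $\hat Z$ and $\hat Z'$ have the same law. This law is $\nu$, since $h(\hat Z)+h(\hat Z')=h(Z)+h(Z')$ for every function $h$. By \eqref{eq:bounds},
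\[
\E\big[(Q-Q')\cdot(Z'-Z)\big]_+=\E\big[Q\cdot\hat Z+Q'\cdot\hat Z'-Q\cdot Z-Q'\cdot Z'\big]\leq2C(\tau,\nu)-2C(\tau,\mu)\leq2d.
\]
Conditioning on $(Q,Q')$, we obtain $\E\big[\|Q-Q'\|\,\theta(X,X')\big]\leq2d$, where
\[
\theta(x,x')=\min_{\|e\|=1}\iint[e\cdot(z'-z)]_+\,\ud q_x(z)\,\ud q_{x'}(z').
\]
The function $\theta$ does not depend on $\varepsilon$, and it is positive $\mu\otimes\mu$-almost everywhere. Indeed, if the double integral vanishes for some $e$, then $\sup_{z'\in K(q_{x'})}e\cdot z'\leq\inf_{z\in K(q_x)}e\cdot z$. When both sets equal $K(\nu)$, this puts $K(\nu)$ in a hyperplane. For all $R,\delta>0$, Markov's inequality now gives
\[
\mathbf P\big(\|Q_\varepsilon-Q'_\varepsilon\|>R\big)\leq(\mu\otimes\mu)(\theta\leq\delta)+\frac{2d}{\delta R}.
\]
So the differences $Q_\varepsilon-Q'_\varepsilon$ are tight. A real variable $A$ with median $m$ and independent copy $A'$ satisfies $\mathbf P(|A-m|>R)\leq2\mathbf P(|A-A'|>R)$. Hence $Q_\varepsilon-m_\varepsilon$ is tight, where $m_\varepsilon$ is a vector of medians of the coordinates of $Q_\varepsilon$.

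Along a sequence $\varepsilon\to0$, the triple $(Q_\varepsilon-m_\varepsilon,X_\varepsilon,Y_\varepsilon)$ converges in law to some $(Q,X,Y)$. Apply \eqref{eq:weak} to $\xi(\cdot-m_\varepsilon)$. The laws of $X_\varepsilon$ and $Y_\varepsilon$ are fixed and $\|P_\varepsilon\|_2\to0$, so in the limit
\[
\E[\dv\xi(Q)]=\E[\xi(Q)\cdot(Y-X)].
\]
The distributional gradient of $\sigma=\Law(Q)$ is therefore a finite measure. The mollifications of $\sigma$ are then bounded in $W^{1,1}$, hence relatively compact in $L^1_{\mathrm{loc}}$, and so $\sigma$ has a density. By (S), $X=T^\sigma_\mu(Q)$ and $Y=T^\sigma_\nu(Q)$. The last display now says that $\sigma$ links $\mu$ to $\nu$.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(ii) and of the last assertion]
By Lemma \ref{lem:peacock}, the path $(\mu_t)$ is nondecreasing for $\leq_c$. So $\mu\leq_c\nu$, and the path is a geodesic. Each map $(1-t)T^\sigma_\mu+tT^\sigma_\nu$ is the gradient of a convex function. Thus Lemma \ref{lem:closure} applies on every subinterval, and $t\mapsto F(\mu_t)$ is convex. If $\nu$ were carried by a hyperplane with normal $e$, then $\mu$ would be carried by the same hyperplane. We would get $e\cdot\nabla\sigma=0$ on $\R^d$, which is impossible for a probability density.

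It remains to prove irreducibility. Write $T^\sigma_\mu=\nabla u$ and $T^\sigma_\nu=\nabla v$. The Legendre transform $u^*$ is finite on the range of $\nabla u$, hence $\mu$-almost everywhere. Fix $x$ with $u^*(x)<\infty$ and set, for $s\in[0,1]$,
\[
w(p)=u(p)+u^*(x)-x\cdot p\geq0,\qquad\sigma_s=e^{-sw}\sigma,\qquad S_s=(1-s)\nabla u+sx=\nabla u-s\nabla w.
\]
Products with $\sigma$ are understood to vanish where $\sigma$ does. If $b\in C^1([0,\infty))$ is bounded and has a bounded derivative, then $b(w)\sigma\in W^{1,1}(\R^d)$, with gradient $b'(w)\sigma\nabla w+b(w)\nabla\sigma$. Indeed, this formula holds for the Moreau envelopes of $w$, and it passes to the limit by dominated convergence because $\nabla w\in L^1(\sigma)$. For $s>0$, the functions $\sigma_s$ and $w\sigma_s$ therefore belong to $W^{1,1}(\R^d)$, and
\begin{equation}\label{eq:grads}
\nabla\sigma_s=(S_s-\nabla v)\sigma_s,\qquad\nabla(w\sigma_s)=\big(\nabla w+w(S_s-\nabla v)\big)\sigma_s.
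\end{equation}

Given $\chi\in\mathcal C$, consider
\[
J(s)=\int\big(\chi(\nabla v)-\chi(S_s)\big)\,\sigma_s\,\ud p.
\]
By dominated convergence, $J$ is continuous on $[0,1]$ and differentiable on $(0,1)$. Using in turn the convexity of $\chi$, \eqref{eq:grads} and Lemma \ref{lem:ibp}, we find
\begin{align*}
J'(s)&=\int\Big(\nabla\chi(S_s)\cdot\nabla w-w\big(\chi(\nabla v)-\chi(S_s)\big)\Big)\sigma_s\,\ud p\\
&\leq\int\nabla\chi(S_s)\cdot\big(\nabla w+w(S_s-\nabla v)\big)\sigma_s\,\ud p
=\int\nabla\chi(S_s)\cdot\nabla(w\sigma_s)\,\ud p\leq0.
\end{align*}

Let $k_x=\nabla v_\#\sigma_1$, which depends measurably on $x$. Since $0<e^{-w}\leq1$ holds $\sigma$-a.e., we have $k_x\leq\nu$ and $\nu\ll k_x$. Integrating the first identity of \eqref{eq:grads} at $s=1$ gives $\int(y-x)\,\ud k_x(y)=0$. So $r_x=k_x+(1-k_x(\R^d))\delta_x$ is a martingale kernel, and the inequality $J(1)\leq J(0)$ reads
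\[
\int\chi\,\ud r_x-\chi(x)\leq\int\chi\,\ud\nu-\int\chi\,\ud\mu.
\]
Integrating against $\mu$ shows that $\eta=\int r_x\,\ud\mu(x)$ satisfies $\eta\leq_c\nu$.

Pick $q'\in\mathcal M(\eta,\nu)$ and put $q_x=\int q'_y\,\ud r_x(y)$, so that $q\in\mathcal M(\mu,\nu)$. For $\mu$-almost every $x$ and $r_x$-almost every $y$, the measure $q'_y$ has mean $y$ and is carried by $K(q_x)$, whence $y\in K(q_x)$. Since $\nu\ll r_x$, we get $K(\nu)\subset K(q_x)$. The reverse inclusion holds $\mu$-almost everywhere because $\int q_x\,\ud\mu(x)=\nu$.
\end{proof}

\section{Comonotone sums, forward cones and an HWI inequality}\label{sec:appl}
On the real line, the comonotone coupling gives the largest sum in the convex order \cite{MN}. In $\R^d$ there are many comonotone couplings. The next result shows that, taken together with their limits, they still dominate every sum.

\begin{proposition}\label{prop:sums}
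Let $\mu,\nu_1,\dots,\nu_n\in\PP$. The minimum of $\Tb(\Law(Y_1+\dots+Y_n)|\mu)$ over all couplings of $\nu_1,\dots,\nu_n$ is attained at an asymptotically comonotone coupling. In particular, for any square integrable $Y_1,\dots,Y_n$, there are asymptotically comonotone $Y'_1,\dots,Y'_n$ with the same marginals such that
\[
\Law(Y_1+\dots+Y_n)\leq_c\Law(Y'_1+\dots+Y'_n).
\]
\end{proposition}
\begin{proof}
Let $D$ be as in \eqref{eq:D}. By Lemma \ref{lem:corr} and \eqref{eq:subadd}, every coupling satisfies $\Wb(\mu,\Law(\sum_iY_i))\geq D$. By \eqref{eq:almost} with $t=1$, some comonotone coupling gives a value at most $D+\sqrt{\varepsilon d}$. Any limit point as $\varepsilon\to0$ is thus a minimizer. For the second assertion, take $\mu=\Law(\sum_iY_i)$, so that the minimum is $0$.
\end{proof}

The forward cone $\{\eta:\mu\leq_c\eta\}$ is convex for mixtures, but it need not be displacement convex, as Section \ref{sec:gauss} shows. Interaction energies are displacement convex, but they need not be convex for mixtures. So neither of the usual arguments shows that such an energy has only one minimizer on the cone. The case $r=0$ of the following corollary settles this when $\lambda>0$.

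\begin{corollary}
Let $F\in\mathcal F_\lambda$, $\mu\in\PP$ and $r\geq0$. If $\eta_0$ minimizes $F$ on $B=\{\eta:\Wb(\mu,\eta)\leq r\}$ and $F(\eta_0)<\infty$, then
\[
F(\eta)\geq F(\eta_0)+\frac\lambda2W_2^2(\eta_0,\eta)\qquad\text{for all }\eta\in B.
\]
\end{corollary}
\begin{proof}
Fix $t\in(0,1)$. Glue optimal couplings $(X,Y_0)$ for $\Tb(\eta_0|\mu)$ and $(X,Y_1)$ for $\Tb(\eta|\mu)$ along $X$. By Minkowski's inequality, $\Law((1-t)Y_0+tY_1)\in B$. Apply Proposition \ref{prop:sums} to the laws of $(1-t)Y_0$ and $tY_1$. Since dilations preserve comonotonicity, we get an asymptotically comonotone coupling $(Y'_0,Y'_1)$ of $\eta_0$ and $\eta$ with $\Law((1-t)Y'_0+tY'_1)\in B$. By minimality and Lemma \ref{lem:closure},
\[
F(\eta_0)\leq(1-t)F(\eta_0)+tF(\eta)-\frac\lambda2t(1-t)W_2^2(\eta_0,\eta).
\]
Subtract $F(\eta_0)$, divide by $t$ and let $t\to0$.
\end{proof}

Our last application improves the HWI inequality of Otto and Villani \cite{OV} for log-convex densities. The positive term involves the smaller cost $\Tb$, while the negative term keeps $W_2^2$.

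\begin{corollary}
Let $\lambda\geq0$, and let $V:\R^d\to\R$ be such that $V-\frac\lambda2\|\cdot\|^2$ is convex. Let $\mu=e^{h-V}\ud x\in\PP$, with $h:\R^d\to\R$ convex and $I=\int\|\nabla h\|^2\,\ud\mu<\infty$. Then, for every $\nu\in\PP$,
\[
H_V(\mu)\leq H_V(\nu)+\sqrt{I\,\Tb(\nu|\mu)}-\frac\lambda2W_2^2(\mu,\nu).
\]
\end{corollary}
\begin{proof}
The function $h$ lies between an affine function and $h(0)+x\cdot\nabla h(x)$, so $H_V(\mu)=\int h\,\ud\mu$ is finite. Let $(\mu_t)$ be the geodesic of Theorem \ref{thm:main}, and let $(X,Z)$ be optimal for $\Tb(\mu_t|\mu)$. The entropy of $\mu_t$ relative to $\mu$ is nonnegative and $h$ is convex, so
\[
H_V(\mu_t)\geq\E[h(Z)]\geq\E[h(X)]+\E\big[\nabla h(X)\cdot(\E[Z|X]-X)\big]\geq H_V(\mu)-t\sqrt{I\,\Tb(\nu|\mu)}.
\]
Combine this with \eqref{eq:conv} for $F=H_V$, divide by $t$ and let $t\to0$.
\end{proof}

\section{Geodesics between two Gaussian measures}\label{sec:gauss}
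Let $\mu=\mathcal N(0,\Sigma_\mu)$ and $\nu=\mathcal N(0,\Sigma_\nu)$, where $\Sigma_\mu$ and $\Sigma_\nu-\Sigma_\mu$ are positive definite. By simultaneous reduction, we can write $\Sigma_\mu=LL^T$ and $\Sigma_\nu=L\Lambda^2L^T$, with $L$ invertible and $\Lambda$ diagonal with entries larger than $1$.

\begin{proposition}\label{prop:gauss}
The centered Gaussian density $\sigma$ with inverse covariance $L(\Lambda-I_d)^2L^T$ links $\mu$ to $\nu$. The corresponding geodesic is
\[
\mu_t=\mathcal N\big(0,L((1-t)I_d+t\Lambda)^2L^T\big).
\]
\end{proposition}
\begin{proof}
If $P\sim\sigma$, then $G=(\Lambda-I_d)L^TP$ is a standard Gaussian vector, so $LG\sim\mu$ and $L\Lambda G\sim\nu$. The matrices $L(\Lambda-I_d)L^T$ and $L\Lambda(\Lambda-I_d)L^T$ are symmetric and positive definite, so they represent $T^\sigma_\mu$ and $T^\sigma_\nu$. Hence $(T^\sigma_\mu-T^\sigma_\nu)(p)=-L(\Lambda-I_d)^2L^Tp=\nabla\log\sigma(p)$. Finally, $\mu_t$ is the law of $L((1-t)I_d+t\Lambda)G$.
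\end{proof}

We close by comparing this path with the two candidates mentioned in the introduction.
\begin{itemize}
\item The Brownian geodesic of \cite[Section 6]{GLS} is $\mathcal N(0,(1-t)\Sigma_\mu+t\Sigma_\nu)$. Along it, the integral of $|x_1|$ is the square root of a non-constant affine function of $t$. It is strictly concave, so \eqref{eq:conv} fails.
\item McCann's interpolation satisfies \eqref{eq:conv}, but it can leave the cone $\{\eta:\mu\leq_c\eta\}$. Take
\[
\Sigma_\mu=\begin{bmatrix}4&3\\3&4\end{bmatrix},\qquad A=\begin{bmatrix}2&0\\0&10\end{bmatrix},\qquad\Sigma_\nu=A\Sigma_\mu A=\Sigma_\mu+\begin{bmatrix}12&57\\57&396\end{bmatrix}.
\]
The last matrix is positive definite, and the Brenier map is $x\mapsto Ax$. At $t=0$, the covariance of McCann's interpolation has derivative
\[
(A-I_2)\Sigma_\mu+\Sigma_\mu(A-I_2)=\begin{bmatrix}8&30\\30&72\end{bmatrix},
\]
whose determinant is negative. So the variance in some direction starts by decreasing, and this path is not a geodesic of $\Tb$.
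\end{itemize}

\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{BBST} J. Backhoff-Veraguas, M. Beiglb\"ock, W. Schachermayer and B. Tschiderer, Existence of Bass martingales and the martingale Benamou--Brenier problem in $\R^d$, arXiv:2306.11019.
\bibitem{Car} G. Carlier, Remarks on Toland's duality, convexity constraint and optimal transport, \emph{Pac. J. Optim.} 4 (2008).
\bibitem{CDG} G. Carlier, R.-A. Dana and A. Galichon, Pareto efficiency for the concave order and multivariate comonotonicity, \emph{J. Econom. Theory} 147 (2012).
\bibitem{CEK} D. Cordero-Erausquin and B. Klartag, Moment measures, \emph{J. Funct. Anal.} 268 (2015).
\bibitem{DMT} H. De March and N. Touzi, Irreducible convex paving for decomposition of multidimensional martingale transport plans, \emph{Ann. Probab.} 47 (2019).
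\bibitem{EGH} I. Ekeland, A. Galichon and M. Henry, Comonotonic measures of multivariate risks, \emph{Math. Finance} 22 (2012).
\bibitem{Fat} M. Fathi, Stein kernels and moment maps, \emph{Ann. Probab.} 47 (2019).
\bibitem{GNT} T. O. Gallou\"et, A. Natale and G. Todeschi, Metric extrapolation in the Wasserstein space, arXiv:2407.10516.
\bibitem{GJ} N. Gozlan and N. Juillet, On a mixture of Brenier and Strassen theorems, \emph{Proc. Lond. Math. Soc.} 120 (2020).
\bibitem{GLS} N. Gozlan, T. Le Gouic and P.-M. Samson, On the quadratic barycentric transport problem, arXiv preprint, September 2025.
\bibitem{GRST14} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, Displacement convexity of entropy and related inequalities on graphs, \emph{Probab. Theory Related Fields} 160 (2014).
\bibitem{GRST17} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, Kantorovich duality for general transport costs and applications, \emph{J. Funct. Anal.} 273 (2017).
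\bibitem{LV} J. Lott and C. Villani, Ricci curvature for metric-measure spaces via optimal transport, \emph{Ann. of Math.} 169 (2009).
\bibitem{McC95} R. J. McCann, Existence and uniqueness of monotone measure-preserving maps, \emph{Duke Math. J.} 80 (1995).
\bibitem{McC97} R. J. McCann, A convexity principle for interacting gases, \emph{Adv. Math.} 128 (1997).
\bibitem{MN} I. Meilijson and A. N\'adas, Convex majorization with an application to the length of critical paths, \emph{J. Appl. Probab.} 16 (1979).
\bibitem{OV} F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, \emph{J. Funct. Anal.} 173 (2000).
\bibitem{San} F. Santambrogio, Dealing with moment measures via entropy and optimal transport, \emph{J. Funct. Anal.} 271 (2016).
\bibitem{Str} V. Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965).
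\bibitem{Stu} K.-T. Sturm, On the geometry of metric measure spaces. I, \emph{Acta Math.} 196 (2006).
\bibitem{WZ} J. Wiesel and E. Zhang, An optimal transport-based characterization of convex order, \emph{Depend. Model.} 11 (2023).
\end{thebibliography}

\end{document}
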